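# Minimax-Optimal Fair Post-Processing in Multi-Class Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes-optimal fair classifier for multi-class tasks is known in closed form, but the statistical cost of reaching it is not. Zhang et al. (2026) post-process a score of error $\epsilon$ using $N$ samples. They obtain approximate fairness and excess risk of order $\sqrt\epsilon+N^{-1/4}$, with constants polynomial in the numbers of classes and constraints. We ask (i) *how closely an exactly fair post-processor can approach the accuracy-fairness frontier*, and (ii) *whether one practical algorithm attains this limit*.

We give an attribute-blind algorithm that, with probability $1-\delta$, meets the prescribed fairness level whatever the quality of the score. For demographic parity with groups $\mathcal A$ of mass at least $\omega$, its excess risk is of order
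$$\Lambda\sqrt{\frac{\log(|\mathcal A|/\delta)}{N\omega}}+(\varepsilon_Y+\Lambda\varepsilon_A)^{\kappa}.$$
Here $\Lambda$ is a slope of the frontier, $\varepsilon_Y$ and $\varepsilon_A$ are the score's errors on labels and groups, and $\kappa\ge1$ is determined by the margin. The number of classes does not appear. We prove a lower bound that matches this rate up to a constant factor, including the logarithm. The upper bound extends to equal opportunity, equalized odds and other linear criteria.

## 1. Introduction

Group-fairness requirements such as demographic parity (DP; Dwork et al., 2012), equal opportunity (EOP) and equalized odds (EO; Hardt et al., 2016) are often enforced by post-processing a trained model. The benchmark is the smallest risk achievable at fairness level $\xi$. Zhang et al. (2026) characterize the classifier that attains it and estimate an entropic relaxation of that classifier. Their Theorem 5.6 bounds the excess risk by
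$$\tau\log m+O\big((1+1/\tau)(\epsilon+N^{-1/2})\big),$$
where $m$ is the number of classes and $\tau$ is a temperature. It bounds the unfairness by $\xi+O(\epsilon+N^{-1/2}/\tau)$.

This guarantee has two weaknesses. First, *the output need not be fair*, and a poor score causes a violation that more data does not remove. Second, *the rate is not sharp*. Tuning $\tau$ takes a square root of every error, and the constants grow polynomially with the size of the problem. Other analyses avoid the square root. To our knowledge, however, exact fairness with near-optimal excess risk has been established only for two classes and two groups (Hou and Zhang, 2024).

We address both weaknesses. Our algorithm updates the dual parameter once per sample and averages the resulting plug-in rules, so it needs neither smoothing nor uniform convergence. Our contributions are as follows.

- We prove exact finite-sample fairness for any number of classes and groups, with no continuity assumption. The sampling error is logarithmic in the number of constraints, and independent of $m$ for DP (Theorem 5.2).
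- We replace $\sqrt\epsilon$ by $\epsilon^\kappa$. The exponent $\kappa=1$ is always available. Larger exponents need only a margin condition at one optimal multiplier.
- We prove a matching lower bound for DP (Theorem 6.1). It fixes the dependence on sample size, classes, groups, group mass, confidence, slope and score error simultaneously.

## 2. Related Work

**Optimal fair classifiers.** The optimal rule maximizes a linearly corrected posterior. Multi-class versions of this fact appear in Denis et al. (2024), Narasimhan et al. (2024), Xian and Zhao (2024), Chzhen et al. (2025) and Zhang et al. (2026). We take it as our starting point.

**Multi-class post-processing.** Xian and Zhao (2024) already obtain excess risk linear in the score error, with a factor $1/\xi$. Their fairness guarantee depends on the calibration of the group predictor. Chzhen et al. (2025) treat general linear constraints by stochastic optimization of a smoothed dual, and their guarantees also depend on the estimated constraint functions.

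Denis et al. (2024) study attribute-aware DP with two groups. They bound the violation by a term of order $m\sqrt{\log(m/\delta)/(N\omega)}$. Under a bounded-density assumption, they also prove fast rates for a Lagrangian risk, which permits such a violation.

**Minimax theory.** Zeng et al. (2024) treat binary, attribute-aware DP. The closest work to ours is Hou and Zhang (2024). For binary labels, they tighten the empirical constraint to obtain distribution-free fairness, prove fast rates, and show that attribute-blindness can cost a factor $1/\xi$. Their analysis uses uniformly accurate, atomless scores and regularity assumptions beyond the margin. Their lower bound concerns two groups and smoothness classes, and matches up to logarithms. Ours treats the score as a black box of given accuracy.

**Techniques.** Averaging best responses to a dual player is the reduction of Agarwal et al. (2018), used with plug-in rules by Narasimhan et al. (2024). Cotter et al. (2019) give the dual player independent data to improve the generalization of constraints. One-sample dual updates and virtual queues come from online stochastic programming (Neely, 2010; Agrawal and Devanur, 2015), and our averaging is an online-to-batch conversion (Cesa-Bianchi et al., 2004). The hyperbolic-cosine potential is from Pinelis (1994). The margin inequality and the exponent $\kappa$ come from unconstrained classification (Tsybakov, 2004; Audibert and Tsybakov, 2007). Our lower bounds use a sparse prior in the manner of Ingster (1997) and an Assouad-type hypercube.

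## 3. Preliminaries

**Notation.** We write $\Delta_m$ for the probability simplex, $\mathbf e_j$ for the basis vectors, $\mathbb I$ for indicators and $(u)_+=\max(u,0)$. We set $0^0=1$.

**Multi-class classification.** Let $X\in\mathcal X$ be the features and $Z=(A,Y)\in\mathcal Z=\mathcal A\times[m]$ the group and label. Put
$$p_z(x)=\mathbb P(Z=z\mid X=x),\qquad \eta_j(x)=\mathbb P(Y=j\mid X=x).$$
A classifier is a measurable map $h:\mathcal X\to\Delta_m$. It draws $\widehat Y\sim h(X)$, independently of $Z$ given $X$, and has risk $\mathcal R(h)=\mathbb P(\widehat Y\ne Y)$. The attribute-aware setting is the case in which $X$ contains $A$.

**Group-fairness constraints.** We arrange the constraints in $G$ blocks. Let $\mathcal E$ be a family of subsets of $\mathcal Z$, with masses $\omega_E=\mathbb P(Z\in E)$. Block $g$ is the vector
$$\mathscr D_g(h)=\sum_{E\in\mathcal E}\mathbb E\big[v_{g,E}(Z,\widehat Y)\mid Z\in E\big].$$
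The functions $v_{g,E}$ are known. They are normalized so that the numbers $c_{g,E}=\max_{z,j}\|v_{g,E}(z,j)\|_2$ satisfy $\sum_Ec_{g,E}\le2$. Let $\mathscr D(h)$ be the concatenation of the blocks. We call $h$ **$\xi$-fair** if $\|\mathscr D(h)\|_\infty\le\xi$.

The usual criteria have blocks of the form $\mathbb E[v\mid E]-\mathbb E[v\mid E']$:

| Criterion | Block index | $E$ | $E'$ | $v$ |
|---|---|---|---|---|
| DP | $a$ | $\{A=a\}$ | $\mathcal Z$ | $\mathbf e_{\widehat Y}$ |
| EOP | $(a,y)$ | $\{A=a,Y=y\}$ | $\{Y=y\}$ | $\mathbb I\{\widehat Y=y\}$ |
| EO | $(a,y)$ | $\{A=a,Y=y\}$ | $\{Y=y\}$ | $\mathbf e_{\widehat Y}$ |
| Accuracy equality | $a$ | $\{A=a\}$ | $\mathcal Z$ | $\mathbb I\{\widehat Y=Y\}$ |

After scaling, any known linear function of the group-specific confusion matrices is also a block. Let $\Gamma=G+|\mathcal E|$. Then $\Gamma\le2|\mathcal A|+1$ for DP, and $\Gamma\le3m|\mathcal A|$ for EOP and EO.

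**Assumption 3.1** (in force throughout). We know a number $\omega>0$ with $\omega_E\ge\omega$ for all $E\in\mathcal E$, and a classifier $h_0$ with $\mathscr D(h_0)=0$.

Uniform guessing serves as $h_0$ for every criterion in the table.

**Scores.** A score is a fixed map $\widehat p$ from $\mathcal X$ to distributions on $\mathcal Z$, with label marginal $\widehat\eta$. Define
$$e_Y(x)=\|\widehat\eta(x)-\eta(x)\|_\infty,\qquad e_g(x)=\sum_E\frac1{\omega_E}\max_j\Big\|\sum_{z\in E}(\widehat p_z(x)-p_z(x))\,v_{g,E}(z,j)\Big\|_2 .$$
For $q\in[1,\infty]$, the score is **$(\varepsilon_Y,\varepsilon_A)$-accurate in $L^q$** if
$$\|e_Y(X)\|_{L^q}\le\varepsilon_Y,\qquad \max_g\|e_g(X)\|_{L^q}\le\varepsilon_A .$$
For DP, $e_a(x)$ is the error in $\mathbb P(A=a\mid X=x)$ divided by $\mathbb P(A=a)$. With $q=1$ and the error $\epsilon_1$ of Zhang et al. (2026), one may take $\varepsilon_Y=\epsilon_1$ and $\varepsilon_A=2\epsilon_1/\omega$.

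## 4. Stability of the Optimal Fair Classifier

This section introduces the two properties of the optimal classifier that govern the rate. The proof is in Appendix A.

The accuracy-fairness frontier is
$$\mathcal R^*(t)=\min\{\mathcal R(h):\|\mathscr D(h)\|_\infty\le t\},\qquad t\ge0 .$$
The set of pairs $(\mathcal R(h),\mathscr D(h))$ is convex, and it is compact by weak-$*$ compactness of the set of classifiers. Hence the minimum is attained, and $\mathcal R^*$ is convex and nonincreasing.

Define
$$d_g(z,j)=\sum_{E\ni z}\frac{v_{g,E}(z,j)}{\omega_E},\qquad \beta^\lambda_j(x)=\eta_j(x)-\sum_zp_z(x)\langle\lambda,d(z,j)\rangle .$$
Then $\mathscr D(h)=\mathbb E\,d(Z,\widehat Y)$, and the Lagrangian is
$$\mathcal L(h,\lambda)=\mathcal R(h)+\langle\lambda,\mathscr D(h)\rangle-\xi\|\lambda\|_1=1-\mathbb E\langle\beta^\lambda(X),h(X)\rangle-\xi\|\lambda\|_1 .$$
For $\xi>0$, the classifier $h_0$ is a Slater point. There is therefore an *optimal multiplier* $\lambda^*$, meaning one with $\min_h\mathcal L(h,\lambda^*)=\mathcal R^*(\xi)$ (see also Zhang et al., 2026, Theorem 4.2).

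Let $h^\dagger(x)$ select the first maximal entry of $\beta^{\lambda^*}(x)$. Let $\mathrm{gap}(x)$ be the difference between the two largest entries.

**Definition 4.1 (Slope).** A number $\Lambda\ge0$ is a *slope bound at width* $w\in(0,\xi]$ if $\mathcal R^*(\xi-w)\le\mathcal R^*(\xi)+\Lambda w$.

By convexity, a slope bound remains valid at smaller widths. In particular, $\Lambda=1/\xi$ is valid at every width for every distribution.

**Definition 4.2 (Margin).** For $M\ge1$ and $\gamma\ge0$, the *$(M,\gamma)$-margin condition* holds if some optimal multiplier satisfies $\mathbb P(\mathrm{gap}(X)\le t)\le(Mt)^\gamma$ for all $t>0$.

Every distribution satisfies this condition with $\gamma=0$. We put
$$\kappa=\frac{1+\gamma}{1+\gamma/q}\in[1,1+\gamma],\qquad \mathrm{Reg}(h)=\mathcal L(h,\lambda^*)-\mathcal R^*(\xi),\qquad \mathrm{dis}(h,h')=\tfrac12\mathbb E\|h(X)-h'(X)\|_1 .$$

**Lemma 4.3.** Let $\Lambda$ be a slope bound at some width, and let $\lambda^*$ satisfy the $(M,\gamma)$-margin condition. Then every classifier $h$ satisfies
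$$0\le\mathrm{Reg}(h)\le\mathcal R(h)-\mathcal R^*(\xi)+\Lambda(\|\mathscr D(h)\|_\infty-\xi)_+,\tag{1}$$
$$\mathrm{dis}(h,h^\dagger)\le2\,(M\,\mathrm{Reg}(h))^{\gamma/(1+\gamma)}.\tag{2}$$

## 5. Methodology

We are given a score and $N\ge3$ i.i.d. samples independent of it. We form three disjoint subsamples $\mathcal S_1,\mathcal S_2,\mathcal S_3$ of size $n=\lfloor N/3\rfloor$. Fix $\delta\in(0,1)$ and a nonempty finite set $\mathcal T\subset(0,\infty)$ of target accuracies, and put
$$L=\log\frac{6\Gamma|\mathcal T|}{\delta},\qquad\rho=\sqrt{\frac L{n\omega}},\qquad s=\omega\rho .$$

Let $\widehat\omega_E$ be the larger of $\omega$ and the frequency of $E$ in $\mathcal S_1$. Define $\widehat d$ as $d$, with $\widehat\omega_E$ in place of $\omega_E$. The plug-in rule $\widehat h^\lambda$ predicts the first maximizer of
$$\widehat\beta^\lambda_j(x)=\widehat\eta_j(x)-\sum_z\widehat p_z(x)\langle\lambda,\widehat d(z,j)\rangle .$$
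We identify a predicted label $j$ with $\mathbf e_j$. The proofs for this section are in Appendix B.

### 5.1 One-Pass Calibration

We keep a vector of accumulated disparities, with one coordinate per constraint, and measure it by
$$W(Q)=\sum_{g=1}^G\cosh\|Q_g\|_2 .$$
Summing over blocks costs only $\log G$. The Euclidean norm within a block removes any dependence on the block's dimension.

> **Algorithm 1.** $\mathrm{Pass}(B,\zeta)$, with dual radius $B>0$ and level $\zeta\ge0$.
>
> Set $Q^0=0$. For each $(X_t,Z_t)\in\mathcal S_2$, $t=1,\dots,n$:
> 1. Set $U^t=\mathrm{sign}(Q^{t-1})\,(|Q^{t-1}|-s\zeta)_+$, coordinatewise.
> 2. Set $\lambda^t=B\,\nabla\log W(U^t)$ and $h^t=\widehat h^{\lambda^t}$.
> 3. Set $Q^t=U^t+s\,\widehat d(Z_t,h^t(X_t))$.
>
> Return $\bar h=\frac1n\sum_th^t$.

Step 3 uses the observed $Z_t$, so it tracks the actual disparity even when the score is wrong. To predict with $\bar h$, draw $t$ uniformly and apply $h^t$.

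**Theorem 5.1.** Let $|\mathcal T|=1$, $\rho\le1/50$, $\xi\ge0$ and $B>0$. Let the score be $(\varepsilon_Y,\varepsilon_A)$-accurate in $L^1$. With probability at least $1-\delta$, the classifier $\bar h=\mathrm{Pass}(B,\xi+5\rho)$ satisfies
$$\mathcal R(\bar h)+B\big(\|\mathscr D(\bar h)\|_\infty-\xi-5\rho\big)_+\le\mathcal R^*(\xi)+2\varepsilon_Y+B(3\varepsilon_A+17\rho).$$
If $\xi>0$ and $B\ge2\|\lambda^*\|_1$, then on the same event
$$\|\mathscr D(\bar h)\|_\infty\le\xi+44\rho+6\varepsilon_A+4\varepsilon_Y/B .$$

This is the direct counterpart of Theorem 5.6 of Zhang et al. (2026), which also takes a dual radius as input. The square-root loss and the polynomial factors in the number of constraints are gone.

### 5.2 Exact Fairness and Fast Rates

For exact fairness, we calibrate at a stricter level and audit the result on fresh data.

> **Algorithm 2.** Audited calibration at level $\xi\in(0,1]$.
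>
> 1. If $50\rho>\xi$, return $h_0$.
> 2. For each $r\in\mathcal T$, compute $\bar h_r=\mathrm{Pass}(r/\rho,\ \xi-45\rho)$.
> 3. Accept $r$ if $\big\|\frac1n\sum_{(x,z)\in\mathcal S_3}\sum_j[\bar h_r(x)]_j\,\widehat d(z,j)\big\|_\infty\le\xi-11\rho$.
> 4. Return $\bar h_r$ for the smallest accepted $r$. If none is accepted, return $h_0$.

**Theorem 5.2 (Main result).** For every distribution satisfying Assumption 3.1 and every score, the output $\widehat h$ of Algorithm 2 has both of the following properties with probability at least $1-\delta$.

1. **Fairness.** $\|\mathscr D(\widehat h)\|_\infty\le\xi$.
2. **Accuracy.** Suppose that the score is $(\varepsilon_Y,\varepsilon_A)$-accurate in $L^q$ and the $(M,\gamma)$-margin condition holds. Suppose that either $\Lambda=1/\xi$, or $\Lambda$ is a slope bound at width $w=50\rho+6\varepsilon_A\le\xi$. Then $\mathcal R(\widehat h)\le\mathcal R^*(\xi)+20r$ for every $r\in\mathcal T$ with
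$$r\ge r^*:=\max\Big\{50\Lambda\rho,\ \ M^{\kappa-1}\big(240(\varepsilon_Y+\Lambda\varepsilon_A)\big)^\kappa\Big\}.$$

**Proof Sketch.** A supermartingale built from $W$ bounds the risk plus the penalized violation of $\bar h_r$ by the average Lagrangian value of the iterates. The difficulty is that score errors are multiplied by $\lambda^t$, which can be much larger than $\lambda^*$, and no margin is assumed at $\lambda^t$.

We therefore use two comparators. When $\lambda^t$ is large, a classifier with slack $6\varepsilon_A$ in its constraints absorbs the score error entirely. When $\lambda^t$ is small, the error has size $\varepsilon_Y+\Lambda\varepsilon_A$ and is paid only where $h^t$ disagrees with a near-optimal classifier. Disagreement with $h^\dagger$ is affine in the classifier, so (2) need only be applied to the average $\bar h_r$. The resulting self-bounding inequality gives the exponent $\kappa$. $\square$

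**Corollary 5.3.** Assume the hypotheses of part 2.

(a) If $r^*>0$, the choice $\mathcal T=\{r^*\}$ gives, with probability at least $1-\delta$, a $\xi$-fair classifier with
$$\mathcal R(\widehat h)-\mathcal R^*(\xi)\le C_{M,\gamma}\left(\Lambda\sqrt{\frac{\log(\Gamma/\delta)}{N\omega}}+(\varepsilon_Y+\Lambda\varepsilon_A)^\kappa\right).\tag{3}$$

(b) The choice $\mathcal T=\{2^{-i}:0\le i\le\lceil\log_2N\rceil\}$ gives excess risk at most $40r^*+20/N$, with the same fairness guarantee. It requires no knowledge of $\Lambda,\varepsilon_Y,\varepsilon_A,q,M$ or $\gamma$.

Adaptation thus adds only $\log\log N$ to the logarithm in (3), together with a term $O(1/N)$.

## 6. Minimax Lower Bound

We now show that (3) cannot be improved for DP. The proof is in Appendix C.

Let $\mathcal X=\mathbb R^d$ and $\mathcal A=\{0,\dots,k\}$ with $k\ge1$. A post-processor is any map, possibly randomized, from a score and $N$ samples to a classifier. Call it **valid** if its output is $\xi$-fair with probability at least $1-\delta$, for every score and every distribution whose groups have mass at least $\omega$. Algorithm 2 is valid.

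Let $\mathcal P$ be the class of distribution-score pairs for which:

- all groups have mass at least $\omega$;
- $\Lambda$ is a slope bound at width $\xi$;
- the $(2,\gamma)$-margin condition holds;
- the score is $(\varepsilon_Y,\varepsilon_A)$-accurate in $L^q$.

**Theorem 6.1.** Let $m\ge2$, $k\omega\le1/2$, $\delta\le1/40$ and $4\le\Lambda\le1/(4\xi)$. For every $N$ and every valid post-processor, there is a pair in $\mathcal P$ on which, with probability at least $1/2$,
$$\mathcal R(\widehat h)-\mathcal R^*(\xi)\ge c_\gamma\min\left\{1,\ \Lambda\sqrt{\frac{\log(|\mathcal A|/\delta)}{N\omega}}+(\varepsilon_Y+\Lambda\varepsilon_A)^\kappa\right\}.$$
The constant $c_\gamma>0$ depends only on $\gamma$.

Hence (3) is the minimax rate over $\mathcal P$ whenever $50\rho+6\varepsilon_A\le\xi$.

Now drop the restriction on the slope, and let $\xi\le1/16$. Apply Theorem 6.1 with $\Lambda=1/(4\xi)$ and (3) with $\Lambda=1/\xi$. For all sample sizes and score errors, the minimax excess risk is then of order
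$$\min\left\{1,\ \frac1\xi\sqrt{\frac{\log(|\mathcal A|/\delta)}{N\omega}}+\Big(\varepsilon_Y+\frac{\varepsilon_A}\xi\Big)^\kappa\right\}.$$

## 7. Discussion

**Relation to previous work.** For $q=\infty$, the score term in (3) has exponent $1+\gamma$, as in the binary theory of Hou and Zhang (2024). Theorem 5.2 obtains it for any number of classes and groups, with the margin as the only regularity condition. For $\gamma=0$ and $\Lambda=1/\xi$, it has the linear sensitivity found by Xian and Zhao (2024), while fairness no longer depends on the score.

**Slope versus multiplier.** One cannot replace $\Lambda$ by $\|\lambda^*\|_1$. The first instance in Appendix C has an exact score and optimal multiplier $\lambda^*=0$, yet it forces the full sampling term.

**Limitations.** The lower bound is proved for DP only, so for other criteria (3) is only an upper bound. For EOP and EO, the number of classes also enters through $\omega\le1/(m|\mathcal A|)$. Our calibration sample must record the variables that define the constraints, whereas several earlier methods calibrate on unlabeled data. We do not know whether the $\log\log N$ cost of adaptation is necessary.

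## 8. Conclusion

One-pass calibration followed by an audit turns any score into a classifier that is exactly fair with high probability. For multi-class demographic parity, its excess risk is minimax optimal up to a constant factor. The number of classes carries no sampling cost, and the groups enter only through their smallest mass and a logarithm of their number.

## References

- Agarwal, Beygelzimer, Dudík, Langford and Wallach (2018). A reductions approach to fair classification. *ICML*.
- Agrawal and Devanur (2015). Fast algorithms for online stochastic convex programming. *SODA*.
- Audibert and Tsybakov (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.*
- Cesa-Bianchi, Conconi and Gentile (2004). On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*.
- Chzhen, Hebiri and Taturyan (2025). Randomized multi-class classification under system constraints: a unified approach via post-processing. arXiv:2512.14246.
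- Cotter et al. (2019). Training well-generalizing classifiers for fairness metrics and other data-dependent constraints. *ICML*.
- Denis, Elie, Hebiri and Hu (2024). Fairness guarantees in multi-class classification with demographic parity. *JMLR*; arXiv:2109.13642.
- Dwork, Hardt, Pitassi, Reingold and Zemel (2012). Fairness through awareness. *ITCS*.
- Hardt, Price and Srebro (2016). Equality of opportunity in supervised learning. *NeurIPS*.
- Hou and Zhang (2024). Finite-sample and distribution-free fair classification: optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477.
- Ingster (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*
- Narasimhan, Ramaswamy, Tavker, Khurana, Netrapalli and Agarwal (2024). Consistent multiclass algorithms for complex metrics and constraints. *JMLR*; arXiv:2210.09695.
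- Neely (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems*.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Tsybakov (2004). Optimal aggregation of classifiers in statistical learning. *Ann. Statist.*
- Xian and Zhao (2024). A unified post-processing framework for group fairness in classification. arXiv:2405.04025.
- Zeng, Cheng and Dobriban (2024). Minimax optimal fair classification with bounded demographic disparity. arXiv:2403.18216.
- Zhang, Li, Feng, Zhang, Yu and Chen (2026). Demystifying the optimal fair classifier in multi-class classification. *ICML*; arXiv:2606.00656.

## Appendix A. Proof for Section 4

*Proof of Lemma 4.3.* Let $\Lambda$ be a slope bound at width $w$, and let $h''$ attain $\mathcal R^*(\xi-w)$. Then
$$\mathcal R^*(\xi)\le\mathcal L(h'',\lambda^*)\le\mathcal R^*(\xi)+\Lambda w-w\|\lambda^*\|_1,$$
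so $\|\lambda^*\|_1\le\Lambda$. Hölder's inequality now gives the upper bound in (1). The lower bound holds by the definition of $\lambda^*$.

Let $j^*(x)$ be the label chosen by $h^\dagger$. Since $h^\dagger$ minimizes $\mathcal L(\cdot,\lambda^*)$,
$$\mathrm{Reg}(h)=\mathbb E\langle\beta^{\lambda^*},h^\dagger-h\rangle\ge\mathbb E\big[\mathrm{gap}(X)\,(1-h_{j^*(X)}(X))\big].\tag{4}$$
Also $D:=\mathrm{dis}(h,h^\dagger)=\mathbb E[1-h_{j^*(X)}(X)]$, which is affine in $h$.

Inequality (2) is trivial if $\gamma=0$ or $D=0$. Otherwise, (4) gives $\mathrm{Reg}(h)\ge t(D-(Mt)^\gamma)$ for every $t>0$. Taking $(Mt)^\gamma=D/2$ yields $M\,\mathrm{Reg}(h)\ge(D/2)^{1+1/\gamma}$, which is (2). $\square$

## Appendix B. Proofs for Section 5

### B.1 Notation and Useful Lemmas

Throughout this subsection $\rho\le1/50$. Note that $ns\rho=L$ and $s^2/\omega=L/n$.

By the multiplicative Chernoff bound, outside an event of probability $2|\mathcal E|e^{-L}$ we have $|\widehat\omega_E-\omega_E|\le2\rho\,\omega_E$ for all $E$. The truncation at $\omega$ can only reduce this error. **We condition on such a sample $\mathcal S_1$.** Then
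$$|\omega_E/\widehat\omega_E-1|\le2.5\rho\le0.05 .$$

Put $\bar d_g(z)=\sum_{E\ni z}c_{g,E}/\widehat\omega_E$ and $\widetilde{\mathscr D}(h)=\mathbb E\,\widehat d(Z,\widehat Y)$. We have $\mathbb E\,\bar d_g(Z)\le2.1$. Consequently, for all $g,z,j$ and $h$,
$$\|\widehat d_g(z,j)\|_2\le\bar d_g(z)\le\frac2\omega,\qquad\mathbb E\,\bar d_g(Z)^2\le\frac5\omega,\qquad\|\widetilde{\mathscr D}(h)-\mathscr D(h)\|_\infty\le5\rho.\tag{5}$$

For the level $\zeta$ in use, define
$$\widetilde{\mathcal L}(h,\lambda)=\mathcal R(h)+\langle\lambda,\widetilde{\mathscr D}(h)\rangle-\zeta\|\lambda\|_1,\qquad\|\lambda\|_{2,1}=\sum_g\|\lambda_g\|_2\le\|\lambda\|_1 .$$
We write $\mathbb E_{t-1}$ for expectation conditional on the first $t-1$ steps.

**Lemma B.1** (after Pinelis, 1994). Let $\varphi(u)=\cosh\|u\|_2$ on a Euclidean space.

(a) If $\|y\|_2\le1/2$, then $\varphi(u+y)\le\varphi(u)+\langle\nabla\varphi(u),y\rangle+\|y\|_2^2\,\varphi(u)$.

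(b) Let $y_1,\dots,y_n$ be martingale differences with $\|y_t\|_2\le4/\omega$ and $\mathbb E_{t-1}\|y_t\|_2^2\le5/\omega$. Then $\mathbb P(\|\sum_ty_t\|_2>6n\rho)\le2e^{-L}$.

*Proof.* The function $\varphi$ is smooth. Its Hessian has radial eigenvalue $\cosh\|u\|_2$, and any other eigenvalues equal $\sinh\|u\|_2/\|u\|_2\le\cosh\|u\|_2$. On the segment from $u$ to $u+y$, the Hessian therefore has norm at most $e^{1/2}\varphi(u)\le2\varphi(u)$. Taylor's theorem gives (a).

For (b), we have $s\|y_t\|_2\le4\rho\le1/2$. Iterating (a) gives
$$\mathbb E\,\varphi\Big(s\sum_ty_t\Big)\le(1+5L/n)^n\le e^{5L}.$$
On the event in (b), $\varphi(s\sum_ty_t)\ge e^{6L}/2$. Apply Markov's inequality. $\square$

**Lemma B.2.** With probability at least $1-4Ge^{-L}$, the output of $\mathrm{Pass}(B,\zeta)$ satisfies
$$\mathcal R(\bar h)+B(\|\mathscr D(\bar h)\|_\infty-\zeta)_+\le\frac1n\sum_t\widetilde{\mathcal L}(h^t,\lambda^t)+17B\rho .$$
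Moreover, $\|\lambda^t\|_{2,1}\le B$ for every $t$.

*Proof.* Let $u^t=\nabla\log W(U^t)$. Its blocks are
$$u_g^t=\frac{\sinh\|U_g^t\|_2}{W(U^t)}\cdot\frac{U_g^t}{\|U_g^t\|_2},$$
with $u^t_g=0$ when $U^t_g=0$. Thus $\|u^t\|_{2,1}\le1$, which gives the last claim.

Each nonzero coordinate of $u^t$ has the same sign as that coordinate of $U^t$. Hence $\langle u^t,Q^{t-1}-U^t\rangle=s\zeta\|u^t\|_1$. The function $\log W$ is convex, being a log-sum-exp of the convex functions $\log\cosh\|Q_g\|_2$. It follows that
$$W(U^t)\le W(Q^{t-1})\exp(-s\zeta\|u^t\|_1).$$

Let $a_t=\langle u^t,\widetilde{\mathscr D}(h^t)\rangle-\zeta\|u^t\|_1$. Both $h^t$ and $a_t$ are determined before sample $t$ is seen. By Lemma B.1(a) and (5),
$$\mathbb E_{t-1}W(Q^t)\le W(U^t)\Big(1+s\langle u^t,\widetilde{\mathscr D}(h^t)\rangle+\frac{5L}n\Big)\le W(Q^{t-1})\,e^{sa_t+5L/n}.$$
Therefore $\mathbb E[W(Q^n)\exp(-s\sum_ta_t-5L)]\le W(0)=G$. By Markov's inequality, outside probability $2Ge^{-L}$,
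$$\|Q^n\|_\infty\le\log(2W(Q^n))\le s\sum_ta_t+6L .$$

Write $d^t=\widehat d(Z_t,h^t(X_t))$. Each thresholding step moves each coordinate by at most $s\zeta$, so $\|Q^n\|_\infty\ge s(\|\sum_td^t\|_\infty-n\zeta)_+$. Dividing by $ns$ gives
$$\Big(\Big\|\frac1n\sum_td^t\Big\|_\infty-\zeta\Big)_+\le\frac1n\sum_ta_t+6\rho .$$

Apply Lemma B.1(b) to $d_g^t-\widetilde{\mathscr D}_g(h^t)$ for each $g$, and then use (5). Outside a further probability $2Ge^{-L}$, we get $\|\frac1n\sum_td^t-\mathscr D(\bar h)\|_\infty\le11\rho$. Hence
$$(\|\mathscr D(\bar h)\|_\infty-\zeta)_+\le\frac1n\sum_ta_t+17\rho .$$
Multiply by $B$, and use $Ba_t=\widetilde{\mathcal L}(h^t,\lambda^t)-\mathcal R(h^t)$ and the linearity of the risk. $\square$

**Lemma B.3.** If the score is $(\varepsilon_Y,\varepsilon_A)$-accurate in $L^q$, then for all $\lambda$ and $h$,
$$\widetilde{\mathcal L}(\widehat h^\lambda,\lambda)\le\widetilde{\mathcal L}(h,\lambda)+\big(2\varepsilon_Y+3\varepsilon_A\|\lambda\|_{2,1}\big)\,\mathrm{dis}(\widehat h^\lambda,h)^{1-1/q}.$$

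*Proof.* Let $\widetilde\beta_j=\eta_j-\sum_zp_z\langle\lambda,\widehat d(z,j)\rangle$. Since $\widehat h^\lambda$ maximizes $\widehat\beta^\lambda$ pointwise,
$$\widetilde{\mathcal L}(\widehat h^\lambda,\lambda)-\widetilde{\mathcal L}(h,\lambda)=\mathbb E\langle\widetilde\beta,h-\widehat h^\lambda\rangle\le\mathbb E\langle\widetilde\beta-\widehat\beta^\lambda,h-\widehat h^\lambda\rangle .$$
Pointwise, $\|\widetilde\beta-\widehat\beta^\lambda\|_\infty\le e_Y+1.05\sum_g\|\lambda_g\|_2\,e_g$.

The function $T=\frac12\|h-\widehat h^\lambda\|_1$ takes values in $[0,1]$. Its norm in the exponent conjugate to $q$ is therefore at most $(\mathbb ET)^{1-1/q}$. The inequalities of Hölder and Minkowski finish the proof. $\square$

The next lemma removes the dependence on $\|\lambda\|_{2,1}$.

**Lemma B.4 (Two comparators).** Let the score be as in Lemma B.3, let $\zeta=\xi-45\rho$, and let $\Lambda$ be a slope bound at width $w=50\rho+6\varepsilon_A\le\xi$. Let $h'$ attain $\mathcal R^*(\xi-50\rho)$, and put $\varepsilon=\varepsilon_Y+\Lambda\varepsilon_A$. Then, for every $\lambda$,
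$$\widetilde{\mathcal L}(\widehat h^\lambda,\lambda)\le\mathcal R^*(\xi)+50\Lambda\rho+6\varepsilon\,\mathrm{dis}(\widehat h^\lambda,h')^{1-1/q}.$$

*Proof.* Suppose first that $3\varepsilon_A\|\lambda\|_{2,1}\le2\varepsilon_Y+6\Lambda\varepsilon_A$. By (5), $\|\widetilde{\mathscr D}(h')\|_\infty\le\zeta$, so
$$\widetilde{\mathcal L}(h',\lambda)\le\mathcal R(h')\le\mathcal R^*(\xi)+50\Lambda\rho .$$
Apply Lemma B.3 with $h=h'$. Its coefficient is at most $4\varepsilon_Y+6\Lambda\varepsilon_A\le6\varepsilon$.

In the opposite case, let $h''$ attain $\mathcal R^*(\xi-w)$. Then $\|\widetilde{\mathscr D}(h'')\|_\infty\le\zeta-6\varepsilon_A$, so
$$\widetilde{\mathcal L}(h'',\lambda)\le\mathcal R^*(\xi)+\Lambda w-6\varepsilon_A\|\lambda\|_{2,1}.$$
Lemma B.3 with $h=h''$ and $\mathrm{dis}\le1$ gives
$$\widetilde{\mathcal L}(\widehat h^\lambda,\lambda)\le\mathcal R^*(\xi)+50\Lambda\rho+\big(2\varepsilon_Y+6\Lambda\varepsilon_A-3\varepsilon_A\|\lambda\|_{2,1}\big).$$
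The bracket is negative in this case. $\square$

### B.2 Proof of Theorem 5.1

Let $h^*$ attain $\mathcal R^*(\xi)$. With $\zeta=\xi+5\rho$, (5) gives $\widetilde{\mathcal L}(h^*,\lambda)\le\mathcal R^*(\xi)$ for all $\lambda$. Lemmas B.2 and B.3 then give the first claim. The total failure probability is at most $(2|\mathcal E|+4G)e^{-L}\le\delta$.

For the second claim, let $V=(\|\mathscr D(\bar h)\|_\infty-\xi)_+$. Since $\mathcal L(\bar h,\lambda^*)\ge\mathcal R^*(\xi)$, we have $\mathcal R(\bar h)\ge\mathcal R^*(\xi)-BV/2$. Substituting this into the first claim gives $BV/2\le2\varepsilon_Y+B(3\varepsilon_A+22\rho)$. $\square$

### B.3 Complete Proof of Theorem 5.2

**(Trivial cases.)** If $50\rho>\xi$, the output $h_0$ is fair. If $\Lambda=1/\xi$ and $50\rho+6\varepsilon_A>\xi$, then $50\Lambda\rho>1/2$ or $240\Lambda\varepsilon_A>1$. In either case $20r^*>1$, and part 2 is trivial.

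We may thus assume $50\rho\le\xi\le1$. In part 2, we may also assume that $\Lambda$ is a slope bound at width $w\le\xi$.

**(Feasibility.)** We work on the intersection of three events:

- the event on $\mathcal S_1$ from B.1;
- the event of Lemma B.2, for every $r\in\mathcal T$;
- the event that, for every $r\in\mathcal T$, the audit vector in step 3 is within $11\rho$ of $\mathscr D(\bar h_r)$ in the supremum norm.

Conditionally on $\mathcal S_1$ and $\mathcal S_2$, Lemma B.1(b) and (5) show that the third event fails with probability at most $2G|\mathcal T|e^{-L}$. The total failure probability is at most $(2|\mathcal E|+6G|\mathcal T|)e^{-L}\le\delta$. On the intersection, every accepted classifier is $\xi$-fair, and so is $h_0$. This proves part 1.

**(Self-bounding inequality.)** Fix $r\in\mathcal T$ with $r\ge r^*$. For $r'\in\mathcal T$ with $r'\le r$, put
$$V_{r'}=(\|\mathscr D(\bar h_{r'})\|_\infty-\zeta)_+,\qquad F_{r'}=\mathcal R(\bar h_{r'})-\mathcal R^*(\xi)+\frac{r'}\rho V_{r'} .$$
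Combine Lemmas B.2 and B.4, noting that $17r'+50\Lambda\rho\le18r$. Then use the triangle inequality for $\mathrm{dis}$, the concavity of $u\mapsto u^{1-1/q}$, and the fact that $\mathrm{dis}(\cdot,h^\dagger)$ is affine. This gives
$$F_{r'}\le18r+6\varepsilon\big(\mathrm{dis}(\bar h_{r'},h^\dagger)+\mathrm{dis}(h',h^\dagger)\big)^{1-1/q}.\tag{6}$$

We claim that
$$F_{r'}\le20r\quad\text{whenever $r'=r$ or $\bar h_{r'}$ is $\xi$-fair.}\tag{7}$$
In both cases, (1) gives $\mathrm{Reg}(\bar h_{r'})\le F_{r'}$. For $r'=r$, this uses $r/\rho\ge50\Lambda$ and $\zeta\le\xi$. Inequality (1) also gives $\mathrm{Reg}(h')\le50\Lambda\rho\le r$.

Suppose that $F:=F_{r'}>20r$. Then both regrets are at most $F$. Since $\frac{\gamma}{1+\gamma}(1-\frac1q)=1-\frac1\kappa$, inequalities (2) and (6) imply
$$F\le0.9F+24\varepsilon(MF)^{1-1/\kappa}.$$
Hence $F\le M^{\kappa-1}(240\varepsilon)^\kappa\le r$. This contradiction proves (7).

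**(Optimality.)** By (1), $\mathcal R(\bar h_r)-\mathcal R^*(\xi)\ge-\Lambda V_r$. So (7) gives $(r/\rho-\Lambda)V_r\le20r$. Since $\Lambda\le r/(50\rho)$, we get $V_r\le21\rho$, and therefore $\|\mathscr D(\bar h_r)\|_\infty\le\xi-24\rho$. The audit vector of $\bar h_r$ then has norm at most $\xi-13\rho$, so $r$ is accepted.

The algorithm thus returns $\bar h_{r'}$ for some accepted $r'\le r$. This classifier is $\xi$-fair, and (7) gives
$$\mathcal R(\widehat h)-\mathcal R^*(\xi)\le F_{r'}\le20r.\qquad\square$$

*Proof of Corollary 5.3.* Part (a) follows by substitution. Part (b) is trivial if $r^*>1$. Otherwise the grid contains some $r$ with $r^*\le r\le\max(2r^*,1/N)$. $\square$

## Appendix C. Proof for Section 6

We prove one lower bound for each source of error. In every construction, groups $1,\dots,k$ have mass $\omega$, and group $0$ has mass $1-k\omega\ge1/2$. Since $\sum_a\mathbb P(A=a)\mathscr D_a(h)=0$, we have
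$$\|\mathscr D_0(h)\|_\infty\le\max_{i\in[k]}\|\mathscr D_i(h)\|_\infty .$$
So only the groups $i\in[k]$ need checking. The features take finitely many values, which we embed in $\mathcal X$.

### C.1 The Sampling Term

**(Construction.)** Let $X=(I,\sigma,C)$ have independent coordinates. Here $I$ is uniform on $[k]$, $\sigma$ is a uniform sign, and $C$ is Bernoulli with mean $2\Lambda\xi$. Set $Y=1$ if $\sigma=1$, and $Y=2$ otherwise. Put
$$\theta=\frac1\Lambda\le\frac14,\qquad t=\min\Big\{\theta,\ \frac1{200}\sqrt{\frac{\log(|\mathcal A|/\delta)}{N\omega}}\Big\}.$$
For $b\in\{0,1\}^k$, define
$$P_b(A=i\mid X)=k\omega\,\mathbb I\{I=i\}\big(1+\sigma(\theta C+tb_i)\big),\qquad i\in[k],$$
and give the remaining probability to group $0$. The score is always the exact posterior under $P_0$.

We check that $P_0$ with this score lies in $\mathcal P$. For $u\in[0,\xi]$, consider the rule that predicts $Y$, except that on $\{\sigma=1,C=1\}$ it predicts $2$ with probability $u/\xi$. Under $P_0$ it has risk $\Lambda u$ and unfairness $\xi-u$. Thus $\mathcal R^*(\xi)=0$, and $\Lambda$ is a slope bound at width $\xi$. The multiplier $\lambda^*=0$ is optimal and has $\mathrm{gap}\equiv1$.

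**(Accurate classifiers are nearly unfair.)** Given $h$, let $f=h_1$ and $\chi=|f-\mathbb I\{\sigma=1\}|$. Then $\sigma f=\mathbb I\{\sigma=1\}-\chi$ and $\mathbb E\chi\le\mathcal R(h)$. Under $P_b$, the class-1 disparity of group $i$ equals $D_i+b_iD_i'$, where
$$D_i=\mathbb E[f\mid I=i]-\mathbb Ef+\theta\,\mathbb E[\sigma fC\mid I=i],\qquad D_i'=t\,\mathbb E[\sigma f\mid I=i]\le t/2 .$$
Averaging over $i$ gives
$$\frac1k\sum_i(D_i+D_i')\ge\xi+\frac t2-2\theta\,\mathcal R(h).$$

Let $\mathcal I(h)=\{i:D_i+D_i'>\xi\}$. If $h$ is $\xi$-fair under $P_0$, every term of this average is at most $\xi+t/2$. If also $\mathcal R(h)\le\Lambda t/8$, the average is at least $\xi+t/4$. Together these conditions force $|\mathcal I(h)|\ge k/2$.

On the other hand, $h$ is unfair under $P_b$ whenever $b_i=1$ for some $i\in\mathcal I(h)$.

**(Testing.)** Write $\mathcal I=\mathcal I(\widehat h)$. Probabilities now refer to the whole sample and the algorithm's internal randomness. Suppose, for a contradiction, that $P_0(|\mathcal I|\ge k/2)\ge1/4$.

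Let $\ell_i$ be the sample likelihood ratio of $P_{\mathbf e_i}$ to $P_0$. Each observation has a single value of $I$, so the ratio for $P_b$ is $\prod_i\ell_i^{b_i}$.

Write the one-observation ratio for $P_{\mathbf e_i}$ as $1+x$. On $\{I=i\}$, the probability $P_0(A=i\mid X)$ lies in $[3k\omega/4,\,5/8]$, and it is perturbed by $\pm k\omega t$. Hence $|x|\le1/3$ and
$$\mathbb E_0x^2\le\frac1k\cdot\frac{(k\omega t)^2}{9k\omega/32}\le4\omega t^2 .$$
Put $\tau=4N\omega t^2$. We use the inequality $-\log(1+x)\le-x+x^2$, valid for $x\ge-1/2$. Together with independence, it gives
$$\mathbb E_0\ell_i^2\le e^\tau,\qquad\mathbb E_0\log(1/\ell_i)\le\tau .$$
Some $i$ has $P_0(i\in\mathcal I)\ge1/8$, while validity gives $P_{\mathbf e_i}(i\in\mathcal I)\le1/40$. Pinsker's inequality then yields $\tau\ge1/50$.

Now draw the $b_i$ independently, each with mean $\pi=e^{-\tau/2}/(32\sqrt k)$. The mixture has likelihood ratio $\bar\ell=\prod_i(1+\pi(\ell_i-1))$. We need two estimates.

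1. The same logarithmic inequality gives $\mathbb E_0\log(1/\bar\ell)\le k\pi^2e^\tau=2^{-10}$. By Pinsker's inequality, $P_0(\bar\ell<1/2)\le2\,\mathbb E_0(1-\bar\ell)_+\le1/16$.
2. We have $\mathbb E_0(\log(1/\ell_i))_+\le\tau+\mathbb E_0(\log\ell_i)_+\le\tau+1$. So $\ell_i<e^{-64(\tau+1)}$ has probability at most $1/64$. With probability at least $15/16$, this happens for at most $k/4$ indices.

Consequently, with $P_0$-probability at least $1/8$, we have both $\bar\ell\ge1/2$ and
$$\Sigma:=\pi\sum_{i\in\mathcal I}\ell_i\ \ge\ \Sigma_0:=\frac{\sqrt k}{128}e^{-65(\tau+1)} .$$
Averaging the validity requirement over $b$ gives
$$\delta\ge\mathbb E_0\Big[\bar\ell\Big(1-\prod_{i\in\mathcal I}\frac{1-\pi}{1-\pi+\pi\ell_i}\Big)\Big]\ge\mathbb E_0\Big[\bar\ell\,\frac\Sigma{1+\Sigma}\Big]\ge\frac{\min(1,\Sigma_0)}{32}.$$
Since $\delta<1/32$, it follows that $\Sigma_0\le32\delta$. Using $\tau\ge1/50$,
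$$\log\frac{|\mathcal A|}\delta\le2\log\frac{\sqrt k}\delta\le148(\tau+1)\le7548\,\tau=30192\,N\omega t^2 .$$
This contradicts the choice of $t$.

Therefore $P_0(\mathcal R(\widehat h)\le\Lambda t/8)\le1/4+\delta$. With probability at least $1/2$, the excess risk exceeds
$$\frac18\min\Big\{1,\ \frac\Lambda{200}\sqrt{\frac{\log(|\mathcal A|/\delta)}{N\omega}}\Big\}.\tag{8}$$

### C.2 The Score Terms

Fix $\alpha\in(0,1/2]$ and $H=4N+100$. Let $X=(\sigma,\iota,J,C)$ have independent coordinates. Here $\sigma$ and $\iota$ are uniform signs, $J$ is uniform on $[H]$, and $C\in\{0,1,2\}$ has
$$\nu_2:=\mathbb P(C=2)=\frac{\alpha^\gamma}4\le\frac14,\qquad\nu_1:=\mathbb P(C=1)=2\Lambda\xi+2\alpha\nu_2\le\frac34 .$$
We build two families indexed by $b\in\{\pm1\}^H$. In each, the score does not depend on $b$. We may assume that the relevant error is positive, since otherwise there is nothing to prove.

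**(Group error.)** Take $\alpha=\frac12\min(1,\Lambda\varepsilon_A)^{\kappa/(1+\gamma)}$ and $\theta=2/\Lambda\le1/2$. Define $Y$ from $\sigma$ as in C.1. Let $\psi$ equal $0$, $1/2$ and $1+\alpha\iota b_J$ on $C=0$, $1$ and $2$ respectively. Set
$$P_b(A=i\mid X)=\omega(1+\theta\sigma\psi),\qquad i\in[k].$$
The score is this posterior with $\psi$ replaced by $1$ on $\{C=2\}$. Its label error is zero. Its group error is at most $\theta\alpha\nu_2^{1/q}\le\theta\alpha^{1+\gamma/q}\le\varepsilon_A$.

For $i\in[k]$ we have $\mathscr D_i(h)=\theta\,\mathbb E[\sigma\psi h(X)]$. Let $h^b$ predict $3-Y$ where $\psi>1$, and $Y$ elsewhere. Its class-1 disparity is
$$\theta\Big(\frac{\nu_1}4+\frac{\nu_2}2-\frac{(1+\alpha)\nu_2}2\Big)=\xi,$$
and its class-2 disparity is $-\xi$.

Let $\lambda^*$ equal $(\mathbf e_1-\mathbf e_2)/(2\theta)$ on the block of group $1$, and zero elsewhere. Then $\beta^{\lambda^*}_Y=1-\psi/2$ and $\beta^{\lambda^*}_{3-Y}=\psi/2$, while all other entries vanish. So $h^b$ is $\xi$-fair, minimizes $\mathcal L(\cdot,\lambda^*)$, and satisfies $\langle\lambda^*,\mathscr D(h^b)\rangle=\xi\|\lambda^*\|_1$. Hence $h^b$ and $\lambda^*$ are optimal, and $\mathrm{gap}=|1-\psi|$.

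Finally, flip the prediction of $h^b$ on $\{C=1\}$ with probability $\Lambda\xi/\nu_1$. This adds $\Lambda\xi$ to the risk and reduces the disparity to zero. So $\Lambda$ is a slope bound at width $\xi$.

**(Label error.)** Take $\alpha=\frac12\min(1,\varepsilon_Y)^{\kappa/(1+\gamma)}$. Let $A$ be independent of $(X,Y)$, so that every classifier has zero disparity. Set $\eta_1=1-\eta_2=(1+\alpha\iota b_J)/2$ on $\{C=2\}$, and $\eta_1=1$ elsewhere.

The score uses $\widehat\eta_1=\widehat\eta_2=1/2$ on $\{C=2\}$ and is otherwise exact. Its group error is zero, and its label error is at most $\alpha^{1+\gamma/q}\le\varepsilon_Y$. The frontier is constant, $\lambda^*=0$ is optimal, and we let $h^b$ be the Bayes rule.

**(Common argument.)** In both families, the gap is $\alpha$ on $\{C=2\}$ and at least $1/2$ elsewhere. Since $\nu_2\le\alpha^\gamma$, the $(2,\gamma)$-margin condition holds. So every instance lies in $\mathcal P$.

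By (1) and (4), every $\xi$-fair $h$ satisfies
$$\mathcal R(h)-\mathcal R^*(\xi)\ge\frac{\alpha\nu_2}H\sum_{j=1}^HT_j,\qquad T_j=\mathbb P\big(\widehat Y\ne h^b(X)\mid C=2,J=j\big).$$
For fixed $h$, the number $T_j\in[0,1]$ depends only on $b_j$. Changing $b_j$ changes the label $h^b(x)$ throughout the cell $\{C=2,J=j\}$. The two possible values of $T_j$ therefore sum to at least $1$.

Draw $b$ uniformly, and condition on the sample and the algorithm's randomness. The number $H'$ of unobserved values of $J$ is at least $\max(3H/4,100)$, and their signs remain independent and uniform. By Hoeffding's inequality, their $T_j$ sum to at least $H'/3\ge H/4$, except with probability $e^{-H'/18}<0.01$.

Hence some fixed $b$ has $\sum_jT_j\ge H/4$ with probability at least $0.99$. By validity, with probability at least $0.99-\delta\ge1/2$ the output is also fair, and its excess risk is then at least $\alpha^{1+\gamma}/16$. For the two families, this quantity equals
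$$2^{-5-\gamma}\min(1,\Lambda\varepsilon_A)^\kappa\qquad\text{and}\qquad2^{-5-\gamma}\min(1,\varepsilon_Y)^\kappa.\tag{9}$$

### C.3 Complete Proof of Theorem 6.1

Choose the instance that gives the largest of the three bounds in (8) and (9). Since $1\le\kappa\le1+\gamma$,
$$(\varepsilon_Y+\Lambda\varepsilon_A)^\kappa\le2^\gamma\big(\varepsilon_Y^\kappa+(\Lambda\varepsilon_A)^\kappa\big).$$
The largest of three numbers is at least their average. The stated bound follows, with a constant that depends only on $\gamma$. $\square$
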